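\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}

\title{Symmetric competitive circuits of any size tolerate a fixed latency exactly when inhibition is divisive}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
A winner-take-all (WTA) circuit can be spread over many modules by relaying their activity to each other's inhibitory neurons. The relay takes time, and the feedback grows as modules are added. We determine which firing-rate neurons allow such aggregation without limit. We consider networks with self-excitation, constant inputs, and linear inhibitory pathways with symmetric total weights. Under mild monotonicity and regularity assumptions on the neuron, one positive latency bound makes every bounded solution approach the set of equilibria, for all sizes, weights and inputs, if and only if inhibition is divisive. By this we mean that the logarithm of the firing rate has bounded slope against the logarithm of the inhibition. The network may be multistable, and each pathway may have its own distribution of delays. For subtractive inhibition, with a log-concave sigmoid that has a convex foot and with inputs bounded above, we find the tolerable latency up to constant factors as a function of the total weight $W$ onto a unit. It is of order $W^{-1/p}$ for a power-law threshold with exponent $p$, and of order $1/\log W$ for the logistic function, where slope-based criteria give $1/W$. Finally, we give a divisive circuit with fixed parameters, and inputs that act as gains, whose stable states for generic inputs are maximal independent sets of the competition graph. With all-to-all coupling it selects the largest of $N$ inputs, from a uniform start and at a fixed input gap, in time $O(\log N)$.

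\section{Introduction}
Competition between excitatory neurons is usually modeled by feedback through a shared inhibitory neuron. In neocortex the reach of such a neuron is short, so that competition over long distances must be carried by excitatory axons. Rutishauser, Slotine and Douglas (2012) proposed a circuit for this purpose. Each WTA module has an excitatory relay that sums its activity and sends the sum to the inhibitory neurons of all modules with which it competes. They analyzed a pair of threshold-linear modules by contraction theory, extending Rutishauser, Douglas and Slotine (2011), and argued that any aggregate of such modules is stable. This is the property that a cortical building block needs: modules can be added and linked without retuning those already present.

The difficulty is latency. With instantaneous symmetric inhibition, an energy function gives convergence at any size (Cohen \& Grossberg, 1983; Hopfield, 1984; Hahnloser, Seung \& Slotine, 2003). Delayed inhibition can cause oscillation (Marcus \& Westervelt, 1989). The standard convergence theorems for multistable networks require the product of delay, maximal slope and size of the weight matrix to be small (Ye, Michel \& Wang, 1994, 1995). For $N$ mutually competing units with fixed synapses, they allow a delay of order $1/N$. Results on divisive normalization suggest a way around this limit. The circuit of Rawat, Heeger and Martiniani (2024), with identity recurrence, is stable in any dimension. That theorem, however, is local and concerns a unique equilibrium, whereas selective competition produces many.

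In this paper we characterize the neurons for which arbitrary aggregation is stable. Throughout, inputs are constant, and the inhibitory pathways are linear with symmetric total weights. We first prove that if a $1\%$ increase of inhibition lowers the firing rate by at most about $n\%$, then bounded solutions settle at all latencies below a bound of order $1/n$, for a given strength of self-excitation (Theorem~\ref{t1}). Neither the graph nor the weights enter this bound. We then show that the condition is necessary (Theorem~\ref{t2}). In particular, the original threshold-linear circuit cannot be aggregated arbitrarily. Next we determine the cost of size for subtractive inhibition, for a class of sigmoids that includes the common ones and for inputs bounded above (Theorem~\ref{t3}). Finally, we show that a divisive version of the relay circuit performs the full and partial competition for which that circuit was designed (Theorem~\ref{t4}).

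\section{Results}
The underlying idea is as follows. Latency injects energy into the network along each connection, in proportion to the weight of that connection. A divisively inhibited neuron dissipates energy in proportion to the inhibition it receives, which is a sum over the same connections. Each new connection therefore brings the dissipation needed to pay for it. This accounting fails when both ends of a connection are growing rapidly. We handle those connections by ordering the neurons according to the time at which their inhibition began to rise.

\subsection{Connectivity and dynamics}
The rates of the $N$ excitatory units obey
\begin{align}
\dot x_i&=-x_i+F_i(x_i,u_i),\label{x}\\
u_i(t)&=\sum_jK_{ij}\int_{[0,\infty)}x_j(t-s)\,h_{ij}(ds)+\eta_i(t).\label{u}
\end{align}
Time is measured in units of the excitatory time constant. The response $F_i:[0,\infty)^2\to[0,\infty)$ is locally Lipschitz and includes self-excitation and a constant input. The inhibition received by unit $i$ is $u_i\ge0$. The matrix $K$ is symmetric, with nonnegative entries and no zero row. Each $h_{ij}$ is a probability distribution of transmission times, and $h_{ij}$ need not equal $h_{ji}$. The locally Lipschitz term $\eta_i$ accounts for the initial state of the pathway and satisfies $|\eta_i|+|\dot\eta_i|=O(e^{-2t})$. The history of $x$ on $(-\infty,0]$ is nonnegative, bounded and Lipschitz, and all $x_i(0)>0$.

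A solution \emph{settles} if $\dot x\to0$ and $x(t)$ approaches the set of equilibria, which are the solutions of $x_i=F_i(x_i,(Kx)_i)$. A bounded solution has a connected limit set. If it settles and the equilibria are isolated, it therefore converges to one of them.

We say that the \emph{latency is at most $D$} if $\int e^{s/D}h_{ij}(ds)\le e$ for all $i,j$. By the inequalities of Jensen and Markov, each $h=h_{ij}$ then has mean at most $D$ and satisfies, for $0\le\lambda\le1/D$,
\begin{equation}\label{kern}
\int e^{\lambda s}h(ds)\le e^{\lambda D},\qquad
\int e^{-\lambda s}h(ds)\ge e^{-\lambda D},\qquad
h((s,\infty))\le H(s):=\min\{1,e^{1-s/D}\}.
\end{equation}
For later use, $\int_0^\infty H=2D$, and for $0<\lambda<1/D$,
\begin{equation}\label{Hint}
\int_0^\infty H(s)e^{\lambda s}\,ds=\frac{e^{\lambda D}-1}{\lambda}+\frac{De^{\lambda D}}{1-\lambda D}.
\end{equation}
A pure delay $d$ has latency $d$. A leaky integrator with time constant $\tau$ has latency $\tau/(1-e^{-1})<1.6\tau$. By the first inequality in (\ref{kern}), latency bounds add along a pathway.

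The \emph{relay circuit} has the wiring of Rutishauser et al.\ (2012), with zero thresholds in the inhibitory pathway as in their simulations. We also allow conduction delays $d_{ml}\ge0$. Module $m$ has a relay $z_m\ge0$ and an inhibitory unit $y_m\ge0$, with
\begin{equation}\label{relay}
\tau_R\dot z_m=-z_m+\beta_2\sum_{j\in m}x_j,\qquad
\tau_I\dot y_m=-y_m+\sum_lB_{ml}z_l(t-d_{ml}),\qquad
u_i=\beta_1y_m\quad(i\in m).
\end{equation}
Here $B_{mm}=\beta_3$, while $B_{ml}=\beta_4$ for linked modules and $B_{ml}=0$ otherwise. Solving these linear equations gives (\ref{u}), with $K_{ij}=\beta_1\beta_2B_{ml}$ for $i\in m$, $j\in l$. The latency is at most $\max d_{ml}+1.6(\tau_R+\tau_I)$. The term $\eta$ has the required decay if $\tau_R,\tau_I<1/2$, which holds whenever the latency is at most $1/4$.

\subsection{Stability analysis}\label{stab}
In this section we assume that there are constants $L,n\ge1$ such that, for each $i$,
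\begin{itemize}
\item[(A)] $F_i$ is nondecreasing and $L$-Lipschitz in $x$;
\item[(B)] $F_i$ is nonincreasing in $u$, and $u^nF_i(x,u)$ is nondecreasing in $u$.
\end{itemize}
Condition (B) says that the \emph{elasticity} $-\partial\log F_i/\partial\log u$ lies between $0$ and $n$. Condition (A) permits self-excitation stronger than the leak. We assume latency at most $D$, where
\[
D=\frac1{40nL},\qquad\text{and we put}\qquad\gamma=3nL,\quad\text{so that}\quad\gamma D=0.075 .
\]
Solutions exist for all $t\ge0$, because $F_i(x,u)\le F_i(0,0)+Lx$. Fix one, and write
\[
r_i=F_i(x_i,u_i)=\dot x_i+x_i,\qquad w_i=\dot x_i/x_i\ge-1,\qquad v=Kx .
\]
Thus $v$ is the inhibition that would be received without latency. Derivatives of locally Lipschitz functions are taken almost everywhere, and unnamed constants in this section may depend on the solution. The analysis has three steps: i) bound the growth rates, ii) order the units, and iii) balance the energy.

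\subsubsection{Growth rates}
Since $x_j(t)\ge x_j(0)e^{-t}$, both $u_i$ and $v_i$ exceed $ce^{-t}$ for large $t$, with some $c>0$. Terms of size $O(e^{-2t})$ are therefore $o(u_i)$ and $o(v_i)$. For any fixed $T_0\ge0$, the part $s>t-T_0$ of the integral in (\ref{u}), and of its derivative, is such a term by (\ref{kern}). Hence
\begin{equation}\label{udot}
\dot u_i+u_i=\sum_jK_{ij}\int_{[0,t-T_0]}r_j(t-s)\,h_{ij}(ds)+O(e^{-2t}).
\end{equation}
In particular $\dot u_i\ge-\frac32u_i$ for large $t$. Vary the two arguments of $F_i$ one at a time, and use (A), (B) and $[\dot x_i]_+\le r_i$. This gives
\begin{equation}\label{rdot}
\dot r_i\le\bigl(L+n[-\dot u_i/u_i]_+\bigr)r_i .
\end{equation}
So eventually $\dot r_i\le\frac52nL\,r_i$. As $1+w_i=r_i/x_i$, it follows that $\dot w_i\le(1+w_i)(\frac52nL-w_i)$, and therefore eventually $w_i\le\gamma$. We can thus choose $T_0$ such that, for $T_0\le t-s\le t$,
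\begin{equation}\label{compare}
e^{-\gamma s}x_i(t)\le x_i(t-s)\le e^sx_i(t),\qquad r_i(t)\le e^{\gamma s}r_i(t-s).
\end{equation}
The bounds on $x_i$ also hold for $v_i$. Insert (\ref{compare}) into (\ref{u}) and (\ref{udot}), and apply (\ref{kern}). Since $e^{-\gamma D}>0.92$ and $e^D<1.03$, there is $T_1\ge T_0$ such that, for $t\ge T_1$,
\begin{equation}\label{uv}
0.9\,v_i\le u_i\le1.1\,v_i,\qquad \dot u_i\ge0.9\,(Kr)_i-1.1\,u_i .
\end{equation}

We have not yet assumed that the solution is bounded. By (\ref{uv}), $u_i\ge0.9K_{ii}x_i$. Every solution is therefore bounded if, for each $i$,
\begin{equation}\label{bounded}
F_i(x,K_{ii}x/2)<x\quad\text{for all large }x.
\end{equation}
This condition concerns each unit separately, and it holds whenever $F_i$ is bounded. From here on we assume only that the given solution is bounded.

\subsubsection{Ordering the units}
Call a time $t\ge T_1$ \emph{quiet} for unit $i$ if $(Kr)_i(t)\le2.4L\,u_i(t)$. The quiet times form a closed set. At all other times (\ref{uv}) gives $\dot u_i\ge(2.16L-1.1)u_i\ge Lu_i$, and (\ref{rdot}) then gives $\dot r_i\le Lr_i$. Since $u_i$ is bounded, every unit has a quiet time. Choose $T$ so that each has one in $[T_1,T]$.

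Fix $t\ge T$. Let $\sigma_i$ be the last quiet time of $i$ in $[T_1,t]$, and write $j\preceq_ti$ if $\sigma_j\le\sigma_i$. Any two units are comparable. If $j\preceq_ti$, then neither unit is quiet on $(\sigma_i,t]$. On that interval $r_j$ grows at rate at most $L$, while $u_i$ grows at rate at least $L$. Consequently
\begin{equation}\label{order}
\sum_{j\preceq_ti}K_{ij}r_j(t)\le e^{L(t-\sigma_i)}(Kr)_i(\sigma_i)
\le2.4L\,e^{L(t-\sigma_i)}u_i(\sigma_i)\le2.4L\,u_i(t)\le3L\,v_i(t).
\end{equation}
The sum over all $j$ is only known to be at most $(1+\gamma)v_i$. The ordering removes the dependence on $n$, and this is what gives the latency bound its correct order.

Define
\[
\theta(w)=\min\{w^2,|w|\},\qquad q_i=x_i\,\theta(w_i),\qquad Q=\sum_iq_iv_i .
\]
We claim that for $T\le t'\le t$ and $s=t-t'$,
\begin{equation}\label{pairs}
\sum_{i,j}K_{ij}\,|\dot x_i(t)\,\dot x_j(t')|\le4Le^{\gamma s}\bigl(Q(t)+Q(t')\bigr).
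\end{equation}
Consider first the pairs for which at least one of $w=w_i(t)$ and $w'=w_j(t')$ lies in $[-1,1]$. For these, $|ww'|\le\theta(w)+\theta(w')$. By symmetry of $K$ and (\ref{compare}), they contribute at most
\begin{equation}\label{slow}
\sum_iq_i(t)v_i(t')+\sum_jq_j(t')v_j(t)\le e^sQ(t)+e^{\gamma s}Q(t').
\end{equation}
In all remaining pairs $w,w'>1$, so that $\dot x_i(t)=q_i(t)\le r_i(t)$ and $\dot x_j(t')=q_j(t')\le r_j(t')$. By (\ref{order}) at time $t'$, those with $j\preceq_{t'}i$ contribute at most
\[
\sum_iq_i(t)\sum_{j\preceq_{t'}i}K_{ij}r_j(t')\le3L\sum_iq_i(t)v_i(t')\le3Le^sQ(t).
\]
Those with $i\preceq_{t'}j$ contribute at most
\[
\sum_jq_j(t')\sum_{i\preceq_{t'}j}K_{ji}\,e^{\gamma s}r_i(t')\le3Le^{\gamma s}Q(t').
\]
Adding the three bounds proves (\ref{pairs}).

\subsubsection{Energy balance}
Choose $U>1+(1+\gamma)\sup_{i,\,t\ge0}u_i(t)$, and let
\[
\psi_i(x)=\sup\{u\in[0,U]:F_i(x,u)>x\},
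\]
with $\psi_i(x)=-1$ if the set is empty. Apart from the truncation, $\psi_i(x)$ is the inhibition that holds unit $i$ at rate $x$. It is bounded and lower semicontinuous. We use the energy of Cohen--Grossberg type
\[
E=\tfrac12x^TKx-\sum_i\int_0^{x_i}\psi_i .
\]
By the chain rule in the Appendix,
\begin{equation}\label{Edot}
\dot E=-P+R,\qquad P=\sum_i\dot x_i\bigl(\psi_i(x_i)-u_i\bigr),\qquad R=\sum_i\dot x_i(v_i-u_i).
\end{equation}

We bound the dissipation $P$ from below for $t\ge T$. Drop the index $i$ and put $\hat u=u(1+w)^{1/n}<U$. Recall that $F(x,u)=(1+w)x$. If $w>0$, then (B) gives $F(x,u')>x$ for $u\le u'<\hat u$, so that $\psi(x)\ge\hat u$. If $w<0$, then (B) gives $F(x,u')<x$ for all $u'>\hat u$, so that $\psi(x)\le\hat u$. In every case
\[
\dot x(\psi(x)-u)\ge xuw\bigl((1+w)^{1/n}-1\bigr)\ge\frac{\log2}{n}\,xu\,\theta(w).
\]
The last step uses $(1+w)^{1/n}\le1+w/n$ for $w<0$, and $(1+w)^{1/n}-1\ge\frac1n\log(1+w)\ge\frac{\log2}n\min\{w,1\}$ for $w>0$. With (\ref{uv}) we obtain
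\begin{equation}\label{PQ}
P\ge0.6\,Q/n .
\end{equation}
We need a second bound in case some $v_i$ becomes small. Let $C_0$ exceed all $\sup_{t\ge0}|\dot x_i|$ and the Lipschitz constants of all $F_i$ on $[0,\sup x_i]\times[0,U]$. The same comparison, with the Lipschitz bound in place of the elasticity bound and $\hat u=u+\dot x/C_0\in(-1,U)$, gives
\begin{equation}\label{Px}
P\ge|\dot x|^2/C_0 .
\end{equation}

The term $R$ is the energy injected by latency. Write $x_j(t)-x_j(t-s)$ as an integral of $\dot x_j$ and exchange the integrals to get
\begin{equation}\label{lag}
v_i(t)-u_i(t)=\sum_jK_{ij}\int_0^\infty h_{ij}((s,\infty))\,\dot x_j(t-s)\,ds-\eta_i(t).
\end{equation}
From (\ref{kern}) and (\ref{pairs}),
\[
R(t)\le4L\int_0^{t-T}H(s)e^{\gamma s}\bigl(Q(t)+Q(t-s)\bigr)\,ds+O(e^{-2t}).
\]
By (\ref{Hint}), $\int_0^\infty H(s)e^{\gamma s}ds<2.25D$. Integrating in time and using (\ref{PQ}),
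\[
\int_T^tR\le18LD\int_T^tQ+C=\frac{0.45}n\int_T^tQ+C\le\frac34\int_T^tP+C .
\]
Thus $E(t)+\frac14\int_T^tP\le E(T)+C$. Since $E$ is bounded along the solution, $P$ is integrable, and by (\ref{Px}) so is $|\dot x|^2$. The functions $x$ and $u$ are bounded and Lipschitz on $[T,\infty)$, so $\dot x$ is Lipschitz there, and hence $\dot x\to0$. Then (\ref{lag}) gives $u-Kx\to0$, and every limit point of $x$ is an equilibrium. We have proved the first main result.

\begin{theorem}\label{t1}
Suppose that the responses $F_i$ satisfy (A) and (B) with $L,n\ge1$, and that the latency is at most $1/(40nL)$. Then every bounded solution of (\ref{x})--(\ref{u}) settles, for every $N$ and every symmetric nonnegative $K$ without a zero row. If (\ref{bounded}) holds, every solution is bounded.
\end{theorem}

\subsection{Neurons that permit arbitrary aggregation}
\subsubsection{Synchronous oscillation}\label{osc}
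For the converse we need only the relay circuit without conduction delays. Take $\tau_R=\tau_I=\tau$, identical responses $F$, and all-to-all weights $K_{ij}=k/N$, with one excitatory unit per module. The synchronous states form an invariant subspace on which, after rescaling $z$,
\begin{equation}\label{sync}
\dot x=-x+F(x,u),\qquad\tau\dot z=-z+x,\qquad\tau\dot u=-u+kz .
\end{equation}
Let $x^*>0$ be an equilibrium near which $F$ is smooth. At this equilibrium put $a=\partial_xF-1$, and let $\Gamma=-k\,\partial_uF$ be the loop gain. Assume that
\begin{equation}\label{hopf}
a\ge-1,\qquad\Gamma\ge10,\qquad\Gamma>a .
\end{equation}
The characteristic polynomial is
\[
(s-a)(1+\tau s)^2+\Gamma=\tau^2s^3+\tau(2-a\tau)s^2+(1-2a\tau)s+\Gamma-a .
\]
Its Hurwitz determinant (see Appendix) is $\tau\chi(\tau)$, where $\chi(\tau)=2(1-a\tau)^2-\tau\Gamma$.

If $a\le\Gamma/10$, put $\tau_1=5/\Gamma$. Then $|a\tau_1|\le1/2$ and $\chi(\tau_1)\le-1/2$. Otherwise put $\tau_1=1/(2a)<5/\Gamma$, so that $\chi(\tau_1)=(1-\Gamma/a)/2<0$. In both cases all coefficients of the cubic are positive for $0<\tau<\tau_1$. Since $\chi(0)=2$ and $\chi$ has degree at most two, $\chi$ has a simple zero in this interval. The Hopf theorem then gives a positive nonconstant periodic solution of (\ref{sync}) for some $\tau<5/\Gamma$. With its periodic history, it solves (\ref{x})--(\ref{u}) with $\eta=0$. Thus, under (\ref{hopf}), there is a relay circuit of latency less than $16/\Gamma$ with a bounded solution that does not settle.

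\subsubsection{Characterization}
A \emph{neuron model} is a function $f(\xi,u)\ge0$ of the excitatory drive $\xi\in\mathbb R$ and the inhibition $u\ge0$. We assume that $f$ is locally Lipschitz, smooth on an open set of full measure, nonincreasing in $u$, and nondecreasing and $\ell$-Lipschitz in $\xi$. Fix a self-excitation $\alpha\ge0$, and consider all networks with
\[
F_i(x,u)=f(b_i+\alpha x,u),\qquad b_i\in\mathbb R .
\]
They satisfy (A) with $L=\max\{1,\alpha\ell\}$. The \emph{latency margin} $D_*$ is the supremum of those $D>0$ for which every bounded solution of every such network with latency at most $D$ settles. We set $D_*=0$ if there is no such $D$. Let
\[
n_f=\sup\frac{-u\,\partial_uf}{f},
\]
taken over the smooth points with $u>0$ and $f>0$, with $n_f=0$ if $f\equiv0$. We call inhibition \emph{divisive} if $n_f<\infty$.

At a smooth point with $u>0$ and $f=0$ we have $\partial_uf=0$. So if $n_f<\infty$ and $n=\max\{1,n_f\}$, then $\partial_u(u^nf)\ge0$ almost everywhere. This gives (B) for almost every $\xi$, and by continuity for every $\xi$. Theorem~\ref{t1} applies.

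Conversely, take a smooth point $(\xi,u)$ at which the elasticity exceeds $\max\{10,L\}$. Put $x^*=f(\xi,u)$, $k=u/x^*$ and $b_i=\xi-\alpha x^*$. Then $x^*$ is an equilibrium of (\ref{sync}), its loop gain $\Gamma$ equals that elasticity, and $-1\le a\le L-1$. Hence (\ref{hopf}) holds and $D_*\le16/\Gamma$. Letting $\Gamma$ approach $n_f$ completes the second main result.

\begin{theorem}\label{t2}
For every neuron model as above and every $\alpha\ge0$, the latency margin $D_*$ is positive if and only if inhibition is divisive. If $\max\{10,L\}<n_f<\infty$, then
\[
\frac1{40L\,n_f}\le D_*\le\frac{16}{n_f}.
\]
If $n_f=\infty$, then relay circuits with arbitrarily small $\tau_R=\tau_I$, no conduction delays, and suitable weights and inputs have nonconstant periodic solutions.
\end{theorem}

The responses $g(\xi)/(1+u)^p$, with $g\ge0$ nonzero, nondecreasing and Lipschitz, have $n_f=p$. The normalization response $[\xi]_+^2/(1+[\xi]_+^2+u)$ has $n_f=1$. Every nonconstant subtractive response $\phi(\xi-u)$ has $n_f=\infty$.

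The threshold-linear unit of Rutishauser et al.\ (2012) is subtractive, and the failure already occurs at the parameters of their simulations. These are $\tau=1$, $\alpha=1.2$ and $\beta_1\beta_2\beta_3=\beta_1\beta_2\beta_4=0.6$, and they satisfy the bounds derived there. For three mutually linked one-unit modules with equal positive inputs, (\ref{sync}) has a unique equilibrium, with $a=0.2$ and $\Gamma=1.8$. Since $\chi(1)=1.28-1.8<0$, it has two unstable eigenvalues, and almost every synchronous solution fails to converge.

\subsection{The cost of size with subtractive inhibition}
Subtractive circuits have no latency margin that holds for all weights and inputs. We now find their margin when these are limited. Let $\phi:\mathbb R\to[0,1]$ be nondecreasing, Lipschitz and log-concave, with $\phi(-\infty)=0$. Assume that it has a convex foot, meaning that it is smooth and convex on $\{0<\phi<\phi_0\}$ for some $\phi_0>0$. Fix $\alpha\ge0$ and $b$ with $\phi(b)>0$. Let $D_*(W)$ be the latency margin of the class of networks with
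\[
F_i(x,u)=\phi(b_i+\alpha x-u),\qquad b_i\le b,\qquad k_i:=\sum_jK_{ij}\le W .
\]
All their solutions are bounded. With fixed synapses, $W$ is proportional to the largest number of competitors of a unit.

Let $\xi_W<b$ be the unique solution of $W\phi(\xi)=b-\xi$, and put
\[
\delta=\phi(\xi_W),\qquad u_W=W\delta=b-\xi_W,\qquad\Gamma_W=W\phi'(\xi_W).
\]
As $W\to\infty$, $\xi_W$ decreases and $\delta\to0$. We take $W$ so large that $\delta<\phi_0$. The function $\rho=\phi'/\phi$ is nonincreasing, and $\Gamma_W=u_W\rho(\xi_W)$. If $\xi_W\to-\infty$, then $u_W\to\infty$, while $\rho(\xi_W)$ stays above a positive constant. If $\xi_W$ has a finite limit, then $\log\phi\to-\infty$ there, so that $\rho(\xi_W)\to\infty$. In either case $\Gamma_W\to\infty$.

For the upper bound on $D_*(W)$, take $k=W$ and $b_i=b-\alpha\delta$ in (\ref{sync}). Then $x^*=\delta$ is an equilibrium with loop gain $\Gamma_W$, and $a=\alpha\phi'(\xi_W)-1$ is bounded. Section~\ref{osc} gives $D_*(W)\le16/\Gamma_W$ for large $W$.

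For the lower bound, we make the inhibition divisive by adding a baseline to all rates. Eventually all $x_i\le2$, and we move the origin of time to such a moment. The variables $\tilde x_i=x_i+\delta$ and $\tilde u_i=u_i+k_i\delta$ solve (\ref{x})--(\ref{u}), with the same weights and pathways and with responses
\[
\tilde F_i(\tilde x,\tilde u)=\delta+\phi\bigl(\min\{\xi,\ b+2\alpha+1\}\bigr),\qquad
\xi=b_i+\alpha\min\{[\tilde x-\delta]_+,2\}+k_i\delta-\tilde u .
\]
The truncations have no effect along the solution. These responses satisfy (A), with $L$ independent of $W$. Their elasticity is zero where $\xi>b+2\alpha+1$. Elsewhere it equals $\tilde u\,\phi'(\xi)/(\delta+\phi(\xi))$ almost everywhere, and
\[
\tilde u\le b+2\alpha+u_W-\xi=A+(\xi_W-\xi),\qquad A:=2u_W+2\alpha .
\]
For $\xi\ge\xi_W$ the elasticity is at most $A\rho(\xi)\le A\rho(\xi_W)$. For $\xi<\xi_W$, convexity gives $\phi'(\xi)\le\phi'(\xi_W)$ and $\phi'(\xi)(\xi_W-\xi)\le\delta$, so the elasticity is at most $A\rho(\xi_W)+1$. Thus (B) holds with
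\[
n=1+(2+2\alpha/u_W)\Gamma_W=O(\Gamma_W).
\]
Theorem~\ref{t1} now gives the third main result.

\begin{theorem}\label{t3}
Let $\phi$, $\alpha$ and $b$ be as above. There is $c=c(\phi,\alpha,b)>0$ such that, for all large $W$,
\[
\frac c{\Gamma_W}\le D_*(W)\le\frac{16}{\Gamma_W}.
\]
\end{theorem}

The lower bound also holds for the voltage form $\dot V_i=-V_i+b_i-\sum_jK_{ij}\phi(V_j(t-d_{ij}))$, which is usual in work on delayed Hopfield networks. To see this, extend the history of $V$ by a constant and put $x_j(t)=\int_0^\infty e^{-s}\phi(V_j(t-s))\,ds$. Then $u_i=b_i-V_i$ satisfies (\ref{u}) with $\eta_i$ a multiple of $e^{-t}$, and (\ref{x}) holds with $\alpha=0$. Eventually $u_i\ge-1$, so the truncations are inactive. Moreover $\tilde u_i$ and $(K\tilde x)_i$ are eventually bounded away from zero. Errors of size $O(e^{-t})$ are therefore negligible relative to them, and are integrable. These are the only properties of the errors that Section~\ref{stab} uses.

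\subsubsection{Summary of latency margins}
Solving $W\phi(\xi)=b-\xi$ gives $\xi_W\sim(b/W)^{1/p}$ for a power law with $b>0$. It gives $\xi_W\sim-\log W$ for the logistic function, and $\xi_W\sim-\sqrt{2\log W}$ for the Gaussian distribution function. The corresponding values of $\rho(\xi_W)$ are asymptotic to $p/\xi_W$, $1$ and $|\xi_W|$. The margins are as follows.
\begin{center}
\begin{tabular}{lll}
\hline
Response & Loop gain & Order of the margin\\
\hline
Subtractive, $\min\{[\xi]_+,1\}$ & $W$ & $1/W$\\
Subtractive, $\min\{[\xi]_+^p,1\}$, $p\ge1$ & $\sim p\,b^{1-1/p}W^{1/p}$ & $W^{-1/p}$\\
Subtractive, logistic & $\sim\log W$ & $1/\log W$\\
Subtractive, Gaussian & $\sim2\log W$ & $1/\log W$\\
Divisive & at most $n_f$ & independent of $W$\\
\hline
\end{tabular}
\end{center}
At a small latency $D$, saturating threshold-linear circuits are thus guaranteed to settle up to a total weight of order $1/D$. Logistic circuits are guaranteed to settle up to a total weight exponential in $1/D$.

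\subsection{Winner selection}
It remains to show that a divisive circuit still performs hard competition when it is large. We take
\begin{equation}\label{wta}
F_i(x,u)=\frac{b_ix}{1+u},\qquad1<b_i\le2,\qquad K_{ij}\in\{0,1\},\qquad K_{ii}=1,
\end{equation}
with latency at most $D=1/4$. The input $b_i$ now acts as a gain. The \emph{competition graph} joins distinct units with $K_{ij}=1$. In the relay circuit, (\ref{wta}) corresponds to $\beta_3=\beta_4$ and $\beta_1\beta_2\beta_3=1$. A maximal independent set then has at most one winner per module and no winners in two linked modules, and every module without a winner is linked to one that has a winner.

For these responses $|w_i|\le1$ for all $t\ge0$. The bounds on $x_i$ in (\ref{compare}) hold with $\gamma=1$, so that $u_i\ge(e^{-1/4}-o(1))v_i$. As $v_i\ge x_i$, every solution is bounded. Use (\ref{Edot}) with $\psi_i=b_i-1$. Then
\[
E=\tfrac12x^TKx-\sum_i(b_i-1)x_i,\qquad P=\sum_ix_i(1+u_i)w_i^2,\qquad Q=\sum_ix_iv_iw_i^2,
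\]
and eventually $Q\le1.285P$. Since $|ww'|\le\frac12(w^2+w'^2)$, (\ref{slow}) and (\ref{lag}) give
\[
R(t)\le\frac12\int_0^{t-T}H(s)e^s\bigl(Q(t)+Q(t-s)\bigr)\,ds+O(e^{-2t}).
\]
By (\ref{Hint}), $\int H(s)e^sds=\frac43e^{1/4}-1<0.713$, and $0.713\times1.285<11/12$. Hence $E(t)+\frac1{12}\int_T^tP$ is bounded above. Also $|\dot x|^2\le P\max_ix_i$, so every solution settles as before.

Say that a solution is \emph{released from a constant state} if its history is constant and $\eta=0$. For such a solution the comparisons hold at all times without error terms, and $Q=0$ for $t<0$. Therefore
\begin{equation}\label{exact}
E(t)+\frac1{12}\int_0^tP\le E(0).
\end{equation}

\subsubsection{Partial competition}
An equilibrium with support $S$ satisfies $K_Sx_S=b_S-\mathbf 1$, where $K_S$ is the principal submatrix. Call $b$ \emph{generic} if this equation has no solution whenever $K_S$ is singular. The exceptions lie in finitely many hyperplanes. For generic $b$ there are finitely many equilibria, so that every solution converges to one of them, say $x^*$, with support $S$.

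Every unit outside $S$ has a neighbor in $S$, since otherwise $w_i\to b_i-1>0$ and $x_i$ is unbounded. Suppose that $S$ is not independent. Then $K_S$ contains a singular $2\times2$ principal block and is not positive definite. Being symmetric and invertible, it has a negative eigenvalue. There are consequently positive states arbitrarily close to $x^*$ with lower energy. By (\ref{exact}), solutions released from them converge to other equilibria, so $x^*$ is unstable. A Lyapunov stable equilibrium is the limit of nearby positive solutions, because all solutions converge and equilibria are isolated. Its support is therefore a maximal independent set.

Without conduction delays, the relay circuit is a smooth ordinary differential equation. If $K_S$ has a negative eigenvalue, then $\operatorname{diag}(x_i^*/b_i)K_S$ has an eigenvalue $-\mu<0$, by Sylvester's law of inertia. The linearization on $S$ is $\delta\dot x_i=-(x_i^*/b_i)\,\delta u_i$. Hence the positive root of $s(1+\tau_Rs)(1+\tau_Is)=\mu$ is an eigenvalue of the Jacobian. Only a null set of initial states converges to such an equilibrium (see Appendix).

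\subsubsection{Speed of selection and synchronization}
Now let the graph be complete, and suppose that $b_1-b_j\ge g>0$ for all $j\ne1$. Then every $v_i$ equals $X=\sum_jx_j$. At an equilibrium, $X$ is $0$ or one of the numbers $b_j-1$. Along any solution, $X$ and all $u_i$ therefore tend to one of these values. The limit must be $b_1-1$, since otherwise $x_1$ is unbounded. All other units then decay, and $x\to(b_1-1,0,\dots,0)$.

To estimate the time, release the circuit from $x_i=1/N$. Since $u_i\ge e^{-1/4}X$ and $b_i\le2$, we have $\dot X\le0$ whenever $X\ge e^{1/4}$. So $X\le e^{1/4}$ at all times. Also $E(0)\le\frac12$ and $E\ge\frac12X^2-X\ge-\frac12$, and (\ref{exact}) gives $\int_0^\infty P\le12$.

Let $\Delta=\max_i|u_i-X|$, which measures the departure of the inhibitory units from synchrony. By (\ref{lag}), $\Delta$ is at most the convolution of $H$ with $\sum_j|\dot x_j|$. By the Cauchy--Schwarz inequality, $\sum_j|\dot x_j|\le\sqrt{XP}$. Young's inequality, with $\int H=\frac12$, now gives
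\[
\int_0^\infty\Delta^2\le\tfrac14\,e^{1/4}\cdot12<4 .
\]
Finally, $w_1-w_j\ge g/(1+X)-4\Delta\ge0.4g-4\Delta$. Integrating,
\[
\log\frac{x_1(t)}{x_j(t)}\ge0.4gt-8\sqrt t\ge0.2gt-\frac{80}g .
\]
We collect these conclusions.

\begin{theorem}\label{t4}
Consider (\ref{wta}) with latency at most $1/4$, on any finite competition graph.
\begin{itemize}
\item[(a)] For generic inputs, every solution converges to an equilibrium, and the support of every stable equilibrium is a maximal independent set. In the relay circuit without conduction delays, almost every positive initial state converges to an equilibrium with such a support.
\item[(b)] If the graph is complete and $b_1$ exceeds all other inputs by at least $g>0$, then every solution converges to $(b_1-1,0,\dots,0)$. After release from $x_i=1/N$, we have $\int_0^\infty\max_i(u_i-X)^2\,dt<4$. Moreover, for $0<\varepsilon<1$,
\[
\sum_{j\ne1}x_j(t)\le\varepsilon\,x_1(t)\qquad\text{for all}\qquad t\ge\frac5g\log\frac N\varepsilon+\frac{400}{g^2}.
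\]
\end{itemize}
\end{theorem}

\section{Discussion}
Within the class of symmetric rate networks studied here, whether competitive modules can be aggregated without limit is decided by the response of a single neuron. The relay architecture of Rutishauser et al.\ (2012) does scale if its inhibition is divisive and its latency is below a bound set by that response. Divisive normalization is usually motivated by gain control and efficient coding (Heeger, 1992; Carandini \& Heeger, 2012). Theorem~\ref{t2} adds a dynamical reason for it. The relevant quantity can be measured, as the largest slope of firing rate against inhibitory drive on logarithmic axes. It is a property of the rate response, and a shunting conductance alone does not ensure it (Holt \& Koch, 1997).

The closest earlier convergence theorems are those of Ye et al.\ (1994, 1995). They allow weights of both signs and unrestricted inputs, and we follow them in treating latency as an error in an energy balance. The first row of the table shows that no criterion based only on slope and total weight can improve the order $1/W$. The improvement here comes from using the sign of the weights and the shape of the response. The oscillation in Section~\ref{osc} is the common-mode instability identified by Marcus and Westervelt (1989).

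Relative sensitivities have produced size-independent conditions in other fields. Examples are congestion control (Vinnicombe, 2002; Ying, Dullerud \& Srikant, 2006) and asynchronous price adjustment (Cheung \& Cole, 2018). Those problems have an underlying convex objective. The weighting of each connection by the activities at its ends, used in (\ref{slow}), appears in the latter work and in Lee and Seung (2001). Our energy may have many local minima, and the growth rates are not limited by design. The growth estimates and the ordering (\ref{order}) make it possible to cover all divisive responses with a bound of the correct order in $n$.

Selection by shunting feedback goes back to Grossberg (1973), and the link between quadratic programs and independent sets to Motzkin and Straus (1965). Guigues (2020) studied maximal independent sets as fixed points of iterated normalization without delays. Rutishauser, Slotine and Douglas (2018) computed such sets with WTA networks. Theorem~\ref{t4} adds global guarantees in the presence of latency, with constants that do not depend on the graph.

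Several limits should be kept in mind. The total weights are symmetric, the inhibitory pathways are linear, and different excitatory units do not excite each other directly. We have not shown that the periodic solutions used for the upper bounds are attracting. The constants are not optimized, and the two bounds in Theorem~\ref{t2} differ by a factor $640L$. A longer latency can always be accommodated by slowing the excitatory units, since replacing $F_i$ by $(1-\epsilon)x+\epsilon F_i$ multiplies their time constant by $1/\epsilon$. With divisive inhibition, one choice of $\epsilon$ serves for networks of every size. With subtractive inhibition the required slowing grows with the network, at the rates given by Theorem~\ref{t3}.

\section{Appendix: Standard tools}
\textbf{Chain rule.} If $\psi$ is bounded and Borel and $x$ is continuously differentiable, then $\int_{x(t_0)}^{x(t_1)}\psi=\int_{t_0}^{t_1}\psi(x)\dot x\,dt$. This holds for continuous $\psi$ and is preserved under bounded pointwise limits.

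\medskip\noindent\textbf{Cubics.} Let $c_3s^3+c_2s^2+c_1s+c_0$ have positive coefficients. Its Hurwitz determinant is $c_1c_2-c_0c_3$. If this is negative, two roots have positive real part. If it is zero, there is one negative root and a nonzero imaginary pair. Near such a polynomial, write the cubic as $c_3(s+p)(s^2-2\nu s+\kappa)$, with $p,\kappa>0$. The determinant equals $-2c_3^2\nu(p^2-2\nu p+\kappa)$. A simple zero of the determinant is therefore a simple zero of the real part $\nu$ of the pair.

\medskip\noindent\textbf{Hopf theorem} (Marsden \& McCracken, 1976). Let a smooth family of vector fields, with parameter $\tau$, have a fixed equilibrium. Suppose that a simple pair of nonzero eigenvalues crosses the imaginary axis with nonzero speed at $\tau_c$, while the other eigenvalues have negative real part. Then there are nonconstant periodic orbits arbitrarily close to the equilibrium, at parameters arbitrarily close or equal to $\tau_c$.

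\medskip\noindent\textbf{Unstable equilibria.} If the Jacobian of a smooth vector field at an equilibrium has an eigenvalue with positive real part, then the initial states that converge to this equilibrium have Lebesgue measure zero. This follows from the center-stable manifold theorem (Shub, 1987).

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Carandini, M., \& Heeger, D. J. (2012). Normalization as a canonical neural computation. \emph{Nature Reviews Neuroscience, 13}, 51--62.

Cheung, Y. K., \& Cole, R. (2018). Amortized analysis of asynchronous price dynamics. arXiv:1806.10952.

Cohen, M. A., \& Grossberg, S. (1983). Absolute stability of global pattern formation and parallel memory storage by competitive neural networks. \emph{IEEE Transactions on Systems, Man, and Cybernetics, 13}, 815--826.

Grossberg, S. (1973). Contour enhancement, short term memory, and constancies in reverberating neural networks. \emph{Studies in Applied Mathematics, 52}, 213--257.

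Guigues, L. (2020). Concerning iterative graph normalization and maximum weight independent sets. arXiv:2012.07764.

Hahnloser, R. H. R., Seung, H. S., \& Slotine, J.-J. (2003). Permitted and forbidden sets in symmetric threshold-linear networks. \emph{Neural Computation, 15}, 621--638.

Heeger, D. J. (1992). Normalization of cell responses in cat striate cortex. \emph{Visual Neuroscience, 9}, 181--197.

Holt, G. R., \& Koch, C. (1997). Shunting inhibition does not have a divisive effect on firing rates. \emph{Neural Computation, 9}, 1001--1013.

Hopfield, J. J. (1984). Neurons with graded response have collective computational properties like those of two-state neurons. \emph{PNAS, 81}, 3088--3092.

Lee, D. D., \& Seung, H. S. (2001). Algorithms for non-negative matrix factorization. \emph{Advances in Neural Information Processing Systems, 13}.

Marcus, C. M., \& Westervelt, R. M. (1989). Stability of analog neural networks with delay. \emph{Physical Review A, 39}, 347--359.

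Marsden, J. E., \& McCracken, M. (1976). \emph{The Hopf bifurcation and its applications}. Springer.

Motzkin, T. S., \& Straus, E. G. (1965). Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics, 17}, 533--540.

Rawat, S., Heeger, D. J., \& Martiniani, S. (2024). Unconditional stability of a recurrent neural circuit implementing divisive normalization. arXiv:2409.18946.

Rutishauser, U., Douglas, R. J., \& Slotine, J.-J. (2011). Collective stability of networks of winner-take-all circuits. \emph{Neural Computation, 23}. arXiv:1105.3106.

Rutishauser, U., Slotine, J.-J., \& Douglas, R. J. (2012). Competition through selective inhibitory synchrony. \emph{Neural Computation, 24}. arXiv:1201.2845.

Rutishauser, U., Slotine, J.-J., \& Douglas, R. J. (2018). Solving constraint-satisfaction problems with distributed neocortical-like neuronal networks. \emph{Neural Computation, 30}. arXiv:1801.04515.

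Shub, M. (1987). \emph{Global stability of dynamical systems}. Springer.

Vinnicombe, G. (2002). On the stability of networks operating TCP-like congestion control. \emph{Proceedings of the 15th IFAC World Congress}.

Ye, H., Michel, A. N., \& Wang, K. (1994). Global stability and local stability of Hopfield neural networks with delays. \emph{Physical Review E, 50}, 4206.

Ye, H., Michel, A. N., \& Wang, K. (1995). Qualitative analysis of Cohen--Grossberg neural networks with multiple delays. \emph{Physical Review E, 51}, 2611.

Ying, L., Dullerud, G. E., \& Srikant, R. (2006). Global stability of Internet congestion controllers with heterogeneous delays. \emph{IEEE/ACM Transactions on Networking, 14}, 579--591.
\par\endgroup

\end{document}
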